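# Revealed Experts: When Does Update-then-Aggregate Identify the Panel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker evaluates acts by applying a fixed continuous and monotone rule to the posterior expected utilities of $n$ Bayesian experts with full-support priors. I ask whether an observer who sees only her preferences, and does not know the rule, can recover those priors. Suppose there are $d\ge 3$ states, every expert affects a non-negligible set of evaluations, and preferences are observed after every public signal. If $n\le 2d-2$ and $(n,d)\ne(4,3)$, then almost every panel is the unique smallest one that explains the data, whatever the rule. Neither restriction on $(n,d)$ can be dropped, even for dual-self rules. If preferences are observed only after events, almost every panel is identified when $d\ge 2n$, and so is the rule. By contrast, the ex-ante preference never identifies a panel of two or more experts.

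## 1. Introduction

Axioms for belief aggregation are usually stated as though the experts' beliefs were observable. Often they are not. One sees what a regulator or a board decides, without seeing the advice it received or how that advice was combined. This paper asks when the decisions reveal the advisers.

I work in the model of Yang (2024). A decision-maker (DM) consults $n$ Bayesian experts and values an act at $I(a_1,\dots,a_n)$, where $a_i$ is its expected utility according to expert $i$. When information arrives, she can revise the preference she has already formed (*aggregate-then-update*), or apply $I$ afresh to the experts' posteriors (*update-then-aggregate*). Yang argues that the two procedures should be allowed to differ, because the second discards information about the experts' priors. For an outside observer, however, the second procedure is the more informative one.

**Thought Experiment 1** (Hidden Advisers). Demand is Low, Medium or High. A regulator averages the beliefs of two advisers. Their priors are either $(.6,.3,.1)$ and $(.2,.1,.7)$, or $(.5,.25,.25)$ and $(.3,.15,.55)$. Both pairs average to $(.4,.2,.4)$. Low demand is then ruled out. If the regulator updates her average, she assigns probability $1/3$ to Medium with either pair. If she averages the posteriors, she assigns $7/16$ with the first pair and $5/14$ with the second. The failure of commutativity tells the pairs apart.

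In this example the observer knows that the rule is an average. In general the rule is an unknown function of $n$ variables, which may express any attitude toward disagreement. The difficulty is that a change of panel might be offset by a change of rule.

The main result determines how large a panel can be before this happens. Let there be $d\ge3$ states, and put
$$
n^*(d)=\begin{cases}3& d=3,\\ 2d-2& d\ge 4.\end{cases}
$$
Suppose the DM is known to update and then aggregate, and her preferences are observed after every public signal. For $n\le n^*(d)$, almost every panel has the following property. Under any continuous monotone rule for which all its members matter, no other panel of at most $n$ experts generates the same preferences under any such rule (Theorem 3.2). The exceptional set of panels does not depend on the rule. Thus the observer can recover nearly twice as many priors as there are states, including priors in the convex hull of the others.

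The bound is exact. For $n\ge 2d-1$ and any panel in general position, there is a dual-self rule under which every expert matters, yet the prior of one expert can be moved freely within a neighborhood without changing behavior. For three states and four experts, an open set of panels can be imitated by other panels without even changing the rule (Theorem 3.3).

I also consider an observer who sees preferences only after events, which is the form of information in Yang's axioms. These finitely many conditional preferences identify almost every panel, together with any rule that depends on all its members, when $d\ge 2n$ (Theorem 4.1).

### 1.1. Literature Review

**Commutativity and Opinion Pooling.** The literature following Madansky (1964) asks which pooling rules commute with updating; see Genest (1984), Stewart and Ojea Quintana (2018) and Dietrich (2021). Yang (2024) shows that, under two unanimity conditions, a weak form of commutativity characterizes dual-self aggregation. These papers treat the experts' beliefs as given. I take the class of rules from Yang and study the inverse problem.

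**Identification under Ambiguity.** A preference determines a convex set of relevant priors (Ghirardato, Maccheroni and Marinacci, 2004; Cerreia-Vioglio et al., 2011), a construction I use in Section 4. In an aggregation model that set confounds the experts with the weights placed on them. Klibanoff, Mukerji and Seo (2014) and Denti and Pomatto (2022) recover the individual models a DM entertains, in settings where the state reveals which model is true. Here the state space is finite and all priors have full support.

**Identification of Mixtures.** Under a linear rule, the DM's conditional beliefs form a mixture of Luce rules, with events as menus. Chierichetti, Kumar and Tomkins (2018), Tang (2020) and Zhang et al. (2022) study identification of such mixtures with two components. Zhao, Piech and Xia (2016) treat more components using rankings. These are the closest results I know, and all of them take linear aggregation as known. Here both the true rule and its rival are arbitrary continuous monotone functions.

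**Rigidity.** One ingredient of the proof, Lemma A.2, is a known counting criterion. Versions of it appear in Lovász and Yemini (1982), Bernstein (2022) and Draisma et al. (2023), and I include a short proof. Lemma A.3 is related in spirit to the study of frameworks with two coincident points by Fekete, Jordán and Kaszanitzky (2015).

Section 2 describes the model. Sections 3 and 4 treat signals and events, respectively. Section 5 discusses the assumptions. The longer proofs are in the appendices.

## 2. Setup

The state space $\Omega$ is finite, with $d=|\Omega|\ge3$. The DM's utility index is revealed by her preference over constant acts and has range $\mathbb R$. I therefore identify an act with its utility vector $v\in\mathbb R^\Omega$, and a preference with its certainty-equivalent functional.

A *panel* is a tuple $\boldsymbol\mu=(\mu_1,\dots,\mu_n)$ of distinct full-support priors. Experts with the same prior can be merged, so distinctness is without loss. A panel is in *general position* if every $\min\{n,d\}$ of its priors are linearly independent. "Almost every" refers to Lebesgue measure.

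**Definition 2.1.** A *regular rule* is a continuous, nondecreasing function $I:\mathbb R^n\to\mathbb R$ with $I(c\mathbf 1)=c$ for all $c\in\mathbb R$. It is a *dual-self rule* if also $I(ta+c\mathbf 1)=tI(a)+c$ for all $t\ge0$ and $c\in\mathbb R$.

Regular rules are the aggregation functionals obtained from Yang's Pareto and Monotonicity axioms (Yang, 2024, Appendix A). Dual-self rules are those of the form $\max_{\Lambda\in\boldsymbol\Lambda}\min_{\lambda\in\Lambda}\lambda\cdot a$, where $\boldsymbol\Lambda$ is a compact collection of closed convex sets of weights (Chandrasekher et al., 2022). They are exactly the regular rules satisfying Weak Commutativity (Yang, 2024, Theorem 3.3).

A *signal* is a public observation with a commonly known likelihood $\ell\in\mathbb R^\Omega_{++}$, which matters only up to scale. It turns a prior $p$ into $p^\ell(\omega)=p(\omega)\ell(\omega)/(p\cdot\ell)$. A *problem* is a pair $(\ell,v)$, and its *evaluation profile* is $(\mu_1^\ell\cdot v,\dots,\mu_n^\ell\cdot v)$.

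**Definition 2.2.** A *model* $(I,\boldsymbol\mu)$ consists of a regular rule and a panel. Its *behavior* is
$$
U(\ell,v)=I(\mu_1^\ell\cdot v,\dots,\mu_n^\ell\cdot v).
$$
Two models, possibly of different sizes, are *equivalent* if they have the same behavior.

An expert whom the rule ignores cannot be recovered. Let $\mathbf 1_i$ denote the $i$th unit vector.

**Definition 2.3.** Expert $i$ is *pivotal* at $a\in\mathbb R^n$ if $t\mapsto I(a+t\mathbf 1_i)$ is nonconstant on every neighborhood of $0$. The expert is *active* in $(I,\boldsymbol\mu)$ if the set of problems at whose evaluation profile she is pivotal is not null.

If $I$ is strictly increasing in each argument, every expert is active. Under the median rule, an expert is active if she is the median on some nonempty open set of problems.

**Definition 2.4.** A panel $\boldsymbol\mu$ of size $n$ is *identified* if the following holds for every regular rule $I$ under which all its experts are active. Every model $(J,\boldsymbol\nu)$ that has at most $n$ experts and is equivalent to $(I,\boldsymbol\mu)$ satisfies $\boldsymbol\nu=\boldsymbol\mu$ up to order.

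An identified panel is thus the unique smallest explanation of the data, and the observer need not know $n$. Some restriction on the rival is unavoidable, since one can always add experts and ignore them. Once the panel is known, behavior determines the rule at every evaluation profile that can occur.

## 3. Identification from Signals

I begin with a benchmark in which identification always fails. I then compare panels in general position, allow arbitrary rivals, and show that the bound on $n$ is sharp.

### 3.1. Aggregate-then-Update

**Proposition 3.1.** *For every model with $n\ge2$ experts, there is a continuum of other panels of size $n$ that generate the same ex-ante preference under suitable regular rules. These rules can be taken to be dual-self if the original rule is.*

*Proof.* Let bars denote averages over experts. For small $\eta>0$, put
$$
\nu_i=\mu_i+\eta(\mu_i-\bar\mu),\qquad J(b)=I\Big(\frac{b+\eta\bar b\,\mathbf 1}{1+\eta}\Big).
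$$
Then $\boldsymbol\nu$ is a panel whose diameter is $1+\eta$ times that of $\boldsymbol\mu$. The rule $J$ is regular, and it is dual-self if $I$ is. Since $\mu_i=(\nu_i+\eta\bar\nu)/(1+\eta)$, the ex-ante preferences coincide. ∎

If the DM's later preferences depend only on her ex-ante preference and the signal, observing them cannot separate these panels. This holds for any updating rule.

### 3.2. Panels in General Position

**Theorem 3.1.** *Let two models be equivalent. Suppose each panel is in general position and has at most $n^*(d)$ experts. Then the prior of every active expert in either model belongs to the other panel.*

In particular, the panels coincide if all experts are active. When the true priors are linearly independent, general position of the rival need not be assumed.

**Corollary 3.1.** *Every linearly independent panel is identified. For such a panel, behavior also determines the rule on all of $\mathbb R^n$.*

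### 3.3. Arbitrary Rivals

The next theorem is the main positive result. It covers linearly dependent panels and puts no condition on the position of the rival's priors.

**Theorem 3.2.** *If $n\le n^*(d)$, almost every panel of size $n$ is identified.*

**Sketch of the Proof.** A problem has $2d-1$ degrees of freedom, $d-1$ for the signal and $d$ for the act. When $n\le 2d-2$, one can therefore vary the problem while holding every expert's evaluation fixed. Along such a variation the marginal weights $\lambda_i=\partial I/\partial a_i$ stay fixed too, however complicated $I$ is. The sensitivity of $U$ to the problem is then a rational function with one term $\lambda_i/(\mu_i\cdot\ell)$ for each expert. Extended beyond positive likelihoods, it has a pole where $\mu_i\cdot\ell=0$.

A rival panel must account for this pole. I show that it can do so in only two ways. Either $\mu_i$ lies in an $r$-dimensional space spanned by $2r-1$ rival priors, or $\mu_i$ is one of finitely many intersection points determined by the rival panel. With $r=1$, the first case says that $\mu_i$ is itself a rival prior. A count of parameters shows that, for almost every $\boldsymbol\mu$, a rival with at most $n$ experts can use no other option. Appendix A gives the argument without assuming that $I$ is differentiable.

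### 3.4. An Impossibility Result

**Theorem 3.3.**

1. *Let $n\ge2d-1$ and let $\boldsymbol\mu$ be in general position. There is a dual-self rule $I$ such that, for every prior $q$ near $\mu_{2d-1}$, the model $(I,\boldsymbol\mu)$ is equivalent to a dual-self model whose panel has $q$ in place of $\mu_{2d-1}$.*
2. *Let $(n,d)=(4,3)$. Suppose $\mu_1,\mu_2,\mu_3$ are linearly independent and $\mu_4=\alpha\mu_1+\beta\mu_2+\gamma\mu_3$ with $\alpha,\beta,\gamma>0$. There is a dual-self rule under which $\boldsymbol\mu$ generates the same behavior as*
$$
\boldsymbol\nu=\Big(\mu_1,\ \mu_2,\ \frac{\alpha\mu_1+\gamma\mu_3}{\alpha+\gamma},\ \frac{\beta\mu_2+\gamma\mu_3}{\beta+\gamma}\Big).
$$

*In both parts, all experts are active in all the models.*

The second part shows that counting degrees of freedom does not settle the question, since there $n=2d-2$. Its hypothesis describes a nonempty open set of panels. Combining the two theorems gives the exact threshold.

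**Corollary 3.2.** *Almost every panel of size $n$ is identified if and only if $n\le n^*(d)$. The same is true if both rules in Definition 2.4 are required to be dual-self.*

## 4. Identification from Events

Suppose now that the observer sees only
$$
U_E(v)=I(\mu_1^E\cdot v,\dots,\mu_n^E\cdot v),\qquad \emptyset\ne E\subseteq\Omega,
$$
where $\mu_i^E=\mu_i(\cdot\mid E)$. Information can no longer be varied continuously, so a different argument is needed. View $\boldsymbol\mu$ as an $n\times d$ matrix, and consider two conditions.

* **(G1)** Every $n\times n$ minor of $\boldsymbol\mu$ is nonzero.
* **(G2)** For every event $E_0$ with $n+1$ states, the vectors $(1/\mu_1(E),\dots,1/\mu_n(E))$, $E\supseteq E_0$, span $\mathbb R^n$.

**Theorem 4.1.** *Let $d\ge2n$. Almost every panel satisfies (G1) and (G2). Let $\boldsymbol\mu$ satisfy them, and let $I$ be a regular rule that depends on each of its arguments. If a model $(J,\boldsymbol\nu)$ with at most $n$ experts generates the same $U_E$ for every event $E$, then $\boldsymbol\nu=\boldsymbol\mu$ and $J=I$ after relabeling.*

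The proof extracts a linear pool from the nonlinear rule. For an event with at least $n$ states, the centroid of the DM's set of relevant priors is $\sum_i\lambda_i\mu_i^E$. The weights $\lambda_i$ are positive and do not depend on the event. Comparing these centroids across events separates the experts from the weights.

## 5. Discussion

**How much data is needed?** The proofs of Theorems 3.1 and 3.2 are local. They remain valid if behavior is observed only on a nonempty open set of problems, provided activity is defined relative to that set. For a rule that is strictly increasing in each argument, arbitrarily weak signals therefore suffice. All the results concern exact data. I do not claim that the bound $d\ge2n$ in Theorem 4.1 is sharp.

**What does the threshold measure?** Theorem 3.3 exhibits rules that conceal the panel. It does not say that every rule does so. The threshold is the cost of leaving the functional form unrestricted, and it disappears if both rules are known to be affine on each of finitely many polyhedra covering their domains. This class includes linear, median and Choquet rules. For it, the usual argument for finite mixtures gives the following.

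**Proposition 5.1.** *If two models with piecewise affine rules are equivalent, the prior of every active expert in either model belongs to the other panel, whatever the sizes of the panels.*

## Appendix A. Proofs of Theorems 3.1 and 3.2

Let $V=\mathbb R^\Omega$, and regard priors as linear forms on $V$. Write a problem as $z=(x,y)=(\ell,\ell v)$, where the product is coordinatewise. This is a diffeomorphism onto $Z=\mathbb R^\Omega_{++}\times\mathbb R^\Omega$. For a nonzero linear form $q$, define
$$
e_q(z)=\frac{q(y)}{q(x)},\qquad \theta_q(z):(\xi,\eta)\mapsto q(x)q(\eta)-q(y)q(\xi).
$$
If $q$ is a prior, then $e_q(z)=q^\ell\cdot v$. The covector $\theta_q(z)$ is defined for all $z\in V^2$, and equals $q(x)^2De_q(z)$ when $q(x)\ne0$.

*Generic* means outside the zero set of a nonzero polynomial. Families of forms are indexed and may contain proportional members. For a family $B$, let $r(B)=\dim\operatorname{span}B$. A finite family $Q$ of nonzero forms is *free* if the covectors $\theta_q(z)$, $q\in Q$, are linearly independent for some $z$, and hence for generic $z$. These definitions and the next two lemmas apply to any finite-dimensional real space $V$.

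### Step 1: Free Families

**Lemma A.1.** *Let $C$ be a finite nonempty family of forms, and let $L\subseteq V$ be a subspace on which no member of $C$ vanishes identically. Suppose that for generic $z\in L^2$ there are nonzero numbers $w_q$, $q\in C$, with $\sum_q w_q\theta_q(z)=0$ on $V^2$. Then the differential of $(e_q)_{q\in C}$, as a map on $L^2$, has generic rank at most $2(|C|-r(C))-1$.*

*Proof.* Let $K=\{k\in\mathbb R^C:\sum_q k_qq=0\}$, which has dimension $|C|-r(C)$. The relation says that $k=(w_qq(x))_q$ and $k'=(w_qq(y))_q$ both lie in $K$. Hence, for generic $z\in L^2$, the vector $(e_q(z))_q$ is a coordinatewise ratio $k'/k$ of two elements of $K$. Such a ratio is unchanged by common scaling, so these ratios form a semialgebraic set of dimension at most $2\dim K-1$. The constant rank theorem gives the bound. ∎

**Lemma A.2.**

1. *$Q$ is free if and only if $|B|\le2r(B)-1$ for every nonempty $B\subseteq Q$.*
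2. *A minimal non-free family $C$ satisfies $|C|=2r(C)$.*
3. *If $B$ is free and $|B|=2r(B)-1$, then for generic $z$ the span of the $\theta_q(z)$, $q\in B$, depends only on $z$ and $\operatorname{span}B$.*

*Proof.* Let $W=\operatorname{span}B$. Each $\theta_q(z)$ with $q\in B$ lies in $\{\phi\in W\oplus W:\phi(z)=0\}$. For generic $z$ this space has dimension $2r(B)-1$. This proves part 3 and necessity in part 1.

Let $C$ be minimal non-free. At generic $z$, its covectors have rank $|C|-1$ and satisfy a relation with no zero coefficient. Lemma A.1 with $L=V$ gives $|C|-1\le2(|C|-r(C))-1$, so $|C|\ge2r(C)$. This proves sufficiency in part 1. Deleting one member of $C$ leaves a nonempty free family, so $|C|-1\le2r(C)-1$. This proves part 2. ∎

Call a subfamily $B$ of a free family *rigid* if $|B|=2r(B)-1$, and *tight* if $|B|=2r(B)-2$. Singletons are rigid. If two rigid subfamilies $B,B'$ intersect, then
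$$
|B\cup B'|\ge 2r(B)+2r(B')-2r(B\cap B')-1\ge2r(B\cup B')-1,
$$
so their union is rigid. The maximal rigid subfamilies therefore partition a free family.

### Step 2: Restricting to the Kernel of a Prior

**Lemma A.3.** *Let $Q$ be free, let $p$ be a nonzero form, and put $L=\ker p$. At least one of the following holds.*

* *(a) $p\in\operatorname{span}B$ for some rigid $B\subseteq Q$.*
* *(b) $\mathbb Rp=\operatorname{span}C_1\cap\operatorname{span}C_2$ for some disjoint tight $C_1,C_2\subseteq Q$.*
* *(c) For some $\bar z\in L^2$ and $t\in\mathbb R$, the covectors $\theta_q(\bar z)$, $q\in Q$, and $\phi^t:(\xi,\eta)\mapsto p(\eta)-tp(\xi)$ are linearly independent on $V^2$.*

*Proof.* Suppose (a) fails. Then no member of $Q$ is proportional to $p$, so all have nonzero restrictions to $L$. Restriction lowers the rank of a subfamily by one if its span contains $p$, and otherwise preserves the rank.

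Call $C\subseteq Q$ a *circuit* if its restriction to $L$ is minimal non-free. By Lemma A.2, $|C|$ is twice the rank of that restriction, while $|C|\le2r(C)-1$. Hence $p\in\operatorname{span}C$ and $C$ is tight.

**Case 1: there are two distinct circuits $C_1,C_2$.** Let $j\ge1$ be the dimension of $\operatorname{span}C_1\cap\operatorname{span}C_2$. If $j=1$, this intersection is $\mathbb Rp$. The circuits are then disjoint, and (b) holds.

Suppose $j\ge2$. The restriction of $C_1\cap C_2$ to $L$ is free and has rank at most $j-1$. Thus $|C_1\cap C_2|\le2j-3$, which is also true if the intersection is empty. Therefore
$$
|C_1\cup C_2|\ge 2r(C_1)+2r(C_2)-4-(2j-3)=2r(C_1\cup C_2)-1.
$$
So $C_1\cup C_2$ is rigid and its span contains $p$. This contradicts the failure of (a).

**Case 2: there is no circuit.** For generic $\bar z\in L^2$, the $\theta_q(\bar z)$ are independent even when restricted to $L^2$. Since $\phi^t$ is nonzero and vanishes on $L^2$, (c) holds.

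**Case 3: there is exactly one circuit $C$.** For generic $\bar z\in L^2$, the restrictions of the $\theta_q(\bar z)$, $q\in Q$, to $L^2$ satisfy a unique relation $w$ up to scale, and its support is $C$. Put $\psi=\sum_q w_q\theta_q(\bar z)$, a covector on $V^2$.

Suppose the $\theta_q(\bar z)$, $q\in C$, were dependent on $V^2$ for every $\bar z\in L^2$. Then $\psi=0$ generically, and Lemma A.1 gives $|C|-1\le2(|C|-r(C))-1$. This says $|C|\ge2r(C)$, contradicting the freeness of $Q$. Hence $\psi\ne0$ for generic $\bar z$.

Choose $t$ so that $\phi^t$ is not proportional to $\psi$. In any relation among the $\theta_q(\bar z)$ and $\phi^t$, restriction to $L^2$ shows that the coefficients of the $\theta_q(\bar z)$ are a multiple of $w$. The relation is therefore one between $\psi$ and $\phi^t$, so it is trivial. Thus (c) holds. ∎

### Step 3: Isolating One Expert

In this step $\boldsymbol\mu$ is in general position and $n\le2d-2$. By Lemma A.2, $\boldsymbol\mu$ is free. Let $\pi=(e_{\mu_1},\dots,e_{\mu_n})$. For $a\in\mathbb R^n$, define the linear space
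$$
\Phi_a=\{(x,y)\in V^2:\mu_j(y)=a_j\mu_j(x)\text{ for all }j\}.
$$
Then $\Phi_a\cap Z$ is the set of problems with evaluation profile $a$.

**Lemma A.4.** *Let $Q$ be free, and suppose (c) holds for $p=\mu_i$. Then the following is true for generic $a\in\mathbb R^n$. If $\lambda\in\mathbb R^n$ satisfies*
$$
\sum_j\lambda_jDe_{\mu_j}(z)\in\operatorname{span}\{\theta_q(z):q\in Q\}\tag{1}
$$
*for all $z$ in a nonempty relatively open subset of $\Phi_a\cap Z$, then $\lambda_i=0$.*

*Proof.* Write $\Theta(z)=\bigwedge_{q\in Q}\theta_q(z)$ and $L=\ker\mu_i$. Let $G$ be the set of complex pairs $(\bar z,t)\in L_{\mathbb C}^2\times\mathbb C$ such that $\phi^t\wedge\Theta(\bar z)\ne0$ and $\mu_j(\bar x)\ne0$ for all $j\ne i$. By (c), $G$ is a nonempty Zariski-open set. Define $g:G\to\mathbb C^n$ by $g_i=t$ and $g_j=e_{\mu_j}(\bar z)$ for $j\ne i$.

By general position, the restrictions to $L$ of any $k$ of the other priors have rank $\min\{k,d-1\}$. Since $k\le2d-3$, Lemma A.2 shows that these restrictions form a free family. So $g$ has a surjective differential somewhere, and its image is Zariski dense. By Chevalley's theorem, the image of a morphism of complex varieties is constructible. The image of $g$ therefore contains a nonempty Zariski-open set, and hence contains generic real $a$.

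Fix such an $a$, and put $\phi_j(\xi,\eta)=\mu_j(\eta)-a_j\mu_j(\xi)$. On $\Phi_a\cap Z$ we have $De_{\mu_j}(z)=\phi_j/\mu_j(x)$. Thus (1) gives
$$
\sum_j\lambda_j\Big(\prod_{k\ne j}\mu_k(x)\Big)\phi_j\wedge\Theta(z)=0.
$$
This polynomial identity holds on a nonempty open subset of $\Phi_a$, so it holds on the complexification of $\Phi_a$. Choose $(\bar z,t)\in G$ with $g(\bar z,t)=a$. Then $\bar z$ lies in that complexification. At $\bar z$, each term with $j\ne i$ contains the factor $\mu_i(\bar x)=0$. The remaining term is $\lambda_i$ times a nonzero element, by the definition of $G$. Hence $\lambda_i=0$. ∎

**Lemma A.5.** *Let $(I,\boldsymbol\mu)$ and $(J,\boldsymbol\nu)$ be equivalent. Let $Q$ be a free family such that, for generic $z$, every $\theta_{\nu_j}(z)$ lies in $\operatorname{span}\{\theta_q(z):q\in Q\}$. If expert $i$ is active in $(I,\boldsymbol\mu)$, then $p=\mu_i$ satisfies (a) or (b).*

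*Proof.* By Lemma A.3, it suffices to show that (c) makes $i$ inactive. There is an open set $Z_0\subseteq Z$ of full measure on which $D\pi$ is surjective, the $\theta_q$ are independent, their span contains every $\theta_{\nu_j}$, and Lemma A.4 applies to $a=\pi(z)$.

Near any point of $Z_0$, choose real-analytic coordinates $(a,s)\in A\times S$ with $\pi(a,s)=a$, where $A$ and $S$ are open balls. Take the chart inside $Z_0$, and small enough that $\bigcap_{q\in Q}\ker\theta_q$ has an analytic frame $X_1,\dots,X_k$. For each $s\in S$, define a vector field on $A$ by $Y_{l,s}(a)=D\pi\,X_l(a,s)$.

Every $e_{\nu_j}$ is constant along the integral curves of $X_l$, and hence so is the continuous function $U$. Thus $X_lU=0$ in the sense of distributions. In the chart, $U(a,s)=I(a)$. Test against a product $f(a)\beta(s)$ of smooth compactly supported functions. The derivatives in $s$ integrate to zero, leaving
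$$
\int_S\beta(s)\int_A I(a)\operatorname{div}(fY_{l,s})(a)\,da\,ds=0.
$$
The inner integral is continuous in $s$, so it vanishes for every $s$. Therefore
$$
Y_{l,s}I=0\quad\text{on }A\text{, as distributions, for all }l\text{ and }s.\tag{2}
$$

Let $\mathcal Y(a)$ be the span of all the $Y_{l,s}(a)$. A vector $\lambda$ orthogonal to $\mathcal Y(a)$ satisfies (1) on $\{a\}\times S$, so $\lambda_i=0$ by Lemma A.4. Hence $\mathbf 1_i\in\mathcal Y(a)$ for every $a\in A$.

Choose a point where $\dim\mathcal Y(a)$ is maximal, and finitely many of the fields $Y_{l,s}$ that form a basis there. By analyticity, they remain a basis of $\mathcal Y(a)$ on an open set $A'\subseteq A$ of full measure. On $A'$, the vector $\mathbf 1_i$ is a combination of these fields with smooth coefficients. Equation (2) then gives $\partial_iI=0$ on $A'$ as a distribution. Since $I$ is continuous, it is locally independent of $a_i$ there, so $i$ is pivotal nowhere in $A'$. Countably many charts cover $Z_0$, and therefore $i$ is inactive. ∎

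### Step 4: Completing the Proofs

**Proof of Theorem 3.1.** The panel $\boldsymbol\nu$ is free, so Lemma A.5 applies with $Q=\boldsymbol\nu$. By general position, a rigid subfamily has size $1$ or $2d-1$. The latter exceeds $n^*(d)$. Thus (a) says that $\mu_i$ is proportional to some $\nu_j$, and hence equal to it.

A tight subfamily has size $2$ or $2d-2$, so two disjoint tight subfamilies must both be pairs. This requires at least four experts, and hence $d\ge4$. The four priors are then linearly independent, so the spans of the pairs meet only at zero. Thus (b) is impossible. Exchanging the two models finishes the proof. ∎

**Proof of Corollary 3.1.** Let all experts be active in $(I,\boldsymbol\mu)$, and let $(J,\boldsymbol\nu)$ be an equivalent model with at most $n$ experts. Apply Lemma A.5 with a maximal free subfamily of $\boldsymbol\nu$. Either (a) or (b) puts each $\mu_i$ in $\operatorname{span}\boldsymbol\nu$. So $\boldsymbol\nu$ consists of $n$ linearly independent priors. Since $n\le d\le n^*(d)$, Theorem 3.1 gives $\boldsymbol\nu=\boldsymbol\mu$ up to order. The rule is determined because $v\mapsto(\mu_i\cdot v)_i$ is onto $\mathbb R^n$. ∎

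**Proof of Theorem 3.2.** For almost every panel, its $n(d-1)$ free coordinates are algebraically independent over $\mathbb Q$. Fix such a panel $\boldsymbol\mu$, which is in particular in general position. Let all its experts be active under $I$, and let $(J,\boldsymbol\nu)$ be an equivalent model with $m\le n$ experts.

Let $Q_0$ be a maximal free subfamily of $\boldsymbol\nu$. Its covectors generically span all the $\theta_{\nu_j}$. Partition $Q_0$ into its maximal rigid subfamilies $B_l$, and put $W_l=\operatorname{span}B_l$ and $r_l=\dim W_l$. Since $2r_l-1\le2d-2$, we have $r_l<d$. The members of $\boldsymbol\mu$ in $W_l$ are therefore linearly independent. Extend them by members of $B_l$ to a basis $A_l$ of $W_l$.

Let $\mathbb K$ be the field generated over $\mathbb Q$ by the entries of all these bases. Their members are probability vectors, so
$$
\operatorname{trdeg}\mathbb K\le(d-1)\sum_l r_l.\tag{3}
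$$

Replace each $B_l$ by a family $B_l'$ of $2r_l-1$ integer combinations of $A_l$, any $r_l$ of which are independent. Vandermonde coefficients provide such a family. When $r_l=1$, take $B_l'=A_l=B_l$. By Lemma A.2, $B_l'$ is free and its covectors have the same generic span as those of $B_l$. So $Q=\bigsqcup_l B_l'$ has the same size and the same generic span of covectors as $Q_0$. It is therefore free and satisfies the hypothesis of Lemma A.5.

Each maximal rigid subfamily of $Q$ is a union of blocks $B_l'$. A union of blocks has the same size and rank in $Q$ as in $Q_0$, so the maximal rigid subfamilies of $Q$ are exactly the $B_l'$.

Now apply Lemma A.5 to each $\mu_i$. In case (a), $\mu_i$ lies in some $W_l$, and hence in $A_l$. In case (b), $\mu_i$ is the unique probability vector on a line defined over $\mathbb K$. In both cases its entries lie in $\mathbb K$. Thus $\operatorname{trdeg}\mathbb K\ge n(d-1)$, and (3) yields
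$$
n\le\sum_l r_l\le\sum_l(2r_l-1)=|Q_0|\le m\le n.
$$
All these inequalities are equalities. Hence every $r_l=1$, $Q_0=\boldsymbol\nu$ and $m=n$. The field $\mathbb K$ is then generated by the $n(d-1)$ free coordinates of $\boldsymbol\nu$ and has transcendence degree $n(d-1)$. These coordinates are algebraically independent, so $\boldsymbol\nu$ is in general position. Theorem 3.1 gives $\boldsymbol\nu=\boldsymbol\mu$ up to order. ∎

## Appendix B. Proof of Theorem 3.3

Both parts use the following construction of dual-self rules.

**Lemma B.1.** *Let $P\subseteq\{3,\dots,n\}$. Let $h(w_3,\dots,w_n)$ be Lipschitz, nondecreasing in $w_j$ for $j\in P$, and unchanged when its arguments are truncated to some interval $[-R,R]$. Put $H(a)=0$ if $a_2\le a_1$, and otherwise*
$$
H(a)=(a_2-a_1)\,h\Big(\frac{a_3-a_1}{a_2-a_1},\dots,\frac{a_n-a_1}{a_2-a_1}\Big).
$$
*For all sufficiently small $\varepsilon>0$,*
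$$
I_h(a)=\frac1{n-|P|}\sum_{j\notin P}a_j+\varepsilon H(a)
$$
*is a dual-self rule that is strictly increasing in $a_j$ for $j\notin P$. The bound on $\varepsilon$ depends only on $n$, $R$, $\sup|h|$ and the Lipschitz constant of $h$.*

*Proof.* On the half-space $a_2>a_1$, the function $H$ is locally Lipschitz. Almost everywhere on it,
$$
\partial_jH=\partial_jh\ \ (j\ge3),\qquad \partial_2H=h-\sum_{j\ge3}w_j\partial_jh,\qquad \partial_1H=-\sum_{j\ge2}\partial_jH.
$$
These derivatives are bounded, because $h$ is bounded and $\partial_jh=0$ when $|w_j|>R$. Also, $H$ tends to zero at the boundary of the half-space. So $H$ is globally Lipschitz. It is positively homogeneous, invariant under adding constants, and nondecreasing in $a_j$ for $j\in P$. For small $\varepsilon$, the average dominates $\varepsilon H$ in each remaining coordinate. ∎

Below, the panels being compared agree outside $P$. To prove equivalence, it therefore suffices to compare the values of $h$ at problems with $a_2>a_1$. Replacing $v$ by $(v-a_1\mathbf 1)/(a_2-a_1)$, we may assume $a_1=0$ and $a_2=1$. Experts outside $P$ are active by Lemma B.1.

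### B.1. At Least $2d-1$ Experts

Put $k=2d-1$ and $P=\{k\}$. By Lemma A.2, the family $\mu_1,\dots,\mu_k$ is free. Choose $z_0=(x_0,y_0)\in Z$ at which its covectors are independent and $e_{\mu_1}\ne e_{\mu_2}$. An invertible affine change of the act preserves independence, as does scaling $z_0$. So we may assume $e_{\mu_1}(z_0)=0$, $e_{\mu_2}(z_0)=1$ and $\mu_k(x_0)=1$. Let $b^0=(e_{\mu_j}(z_0))_{3\le j<k}$ and $t_0=e_{\mu_k}(z_0)$.

For $b=(b_j)_{3\le j<k}$, a prior $q$ and $t\in\mathbb R$, consider the following $2d$ linear equations in $z$:
$$
\mu_1(y)=0,\quad \mu_2(y)=\mu_2(x),\quad \mu_j(y)=b_j\mu_j(x)\ \ (3\le j<k),\quad q(x)=1,\quad q(y)=t.\tag{4}
$$
This system is nonsingular at $(b,q)=(b^0,\mu_k)$. Indeed, a solution of the homogeneous system is annihilated by the $2d-1$ independent covectors $\theta_{\mu_j}(z_0)$, $j\le k$. It is therefore a multiple of $z_0$, and $\mu_k(x)=0$ forces it to be zero.

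For $(b,q)$ near $(b^0,\mu_k)$, let $z_{b,q}(t)$ be the solution of (4), and put $m_{b,q}(t)=e_{\mu_k}(z_{b,q}(t))$. The solution is affine in $t$, so $m_{b,q}$ is a ratio of affine functions. Moreover, $m_{b,\mu_k}(t)=t$.

Choose $\delta>0$, a closed ball $B$ around $b^0$, and a compact neighborhood $O$ of $\mu_k$ consisting of full-support priors distinct from the other $\mu_j$. Take them so small that, for all $b\in B$, $q\in O$ and $|t-t_0|\le2\delta$, the system is nonsingular and
$$
z_{b,q}(t)\in Z,\qquad |m_{b,q}(t)-t|<\delta.
$$
The set $T=\{t:z_{b,q}(t)\in Z\}$ is an interval on which $m_{b,q}$ has no pole. Since $m_{b,q}(t_0-2\delta)<t_0-\delta$ and $m_{b,q}(t_0+2\delta)>t_0+\delta$, the function is strictly increasing on $T$. Writing $c_\rho$ for truncation to $[t_0-\rho,t_0+\rho]$, we obtain
$$
c_\delta(m_{b,q}(t))=c_\delta\big(m_{b,q}(c_{2\delta}(t))\big)\qquad\text{for all }t\in T.\tag{5}
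$$

Let $\chi\ge0$ be Lipschitz and supported in the interior of $B$, with $\chi(b^0)>0$. Define
$$
h_q(b,t)=\chi(b)\,c_\delta\big(m_{b,q}(c_{2\delta}(t))\big),
$$
with value zero for $b\notin B$. Here $b=(w_3,\dots,w_{k-1})$ and $t=w_k$, and any further arguments are ignored. These functions satisfy the hypotheses of Lemma B.1 uniformly over $q\in O$, so one $\varepsilon$ works for all of them.

Take a problem $z\in Z$ whose first $k-1$ evaluations are $(0,1,b)$. If $b\in B$, then $z/q(x)$ solves (4) with $t=e_q(z)$, so $e_{\mu_k}(z)=m_{b,q}(e_q(z))$. By (5),
$$
h_q(b,e_q(z))=\chi(b)\,c_\delta(e_{\mu_k}(z)).
$$
If $b\notin B$, both sides are zero. The right side does not depend on $q$. Hence the models with rule $I_{h_q}$ and with $q$ in place of $\mu_k$ are all equivalent. Take $I=I_{h_{\mu_k}}$.

Finally, $h_q$ is strictly increasing in $t$ near $(b^0,t_0)$. So expert $k$ is pivotal on a neighborhood of $z_{b^0,q}(t_0)$, and is active. ∎

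### B.2. Four Experts and Three States

Put $P=\{3,4\}$. For a signal $\ell$, let $(A,B,C)$ be proportional to $(\alpha\,\mu_1\cdot\ell,\ \beta\,\mu_2\cdot\ell,\ \gamma\,\mu_3\cdot\ell)$, with $A+B+C=1$. By full support, there is $c\in(0,1)$ such that $A,B,C\ge c$ for every signal. Define
$$
h(s,t)=\frac{st}{\max\{st+(1-s)(1-t),\ c^2\}}\qquad\text{on }[0,1]^2,
$$
and extend $h$ by truncating its arguments to $[0,1]$. It is Lipschitz. On the open square it is the minimum of $st/c^2$ and $st/[st+(1-s)(1-t)]$, so it is strictly increasing there in each argument. By continuity it is nondecreasing everywhere. Use the rule $I_h$ for both panels.

Consider a problem with $a_1=0$, $a_2=1$ and $a_3=w$. The evaluations under $\mu_4$, $\nu_3$ and $\nu_4$ are, respectively,
$$
a_4=B+Cw,\qquad b_3=\frac{Cw}{A+C},\qquad b_4=\frac{B+Cw}{B+C}.
$$
With $\kappa=C/[(A+C)(B+C)]\ge c$, direct calculation gives
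$$
b_3b_4=\kappa\,a_3a_4,\qquad (1-b_3)(1-b_4)=\kappa\,(1-a_3)(1-a_4).\tag{6}
$$

**Case 1: $0\le w\le1$.** All four numbers lie in $[0,1]$, and $a_4\in[c,1-c]$. Thus $a_3a_4+(1-a_3)(1-a_4)\ge c$. By (6), the corresponding expression in $b_3,b_4$ is at least $c^2$. So the first term attains the maximum in both denominators, and (6) gives $h(a_3,a_4)=h(b_3,b_4)$.

**Case 2: $w<0$.** Then $a_3,b_3<0$, and both values of $h$ are $0$.

**Case 3: $w>1$.** Then $a_3,b_4>1$ and $a_4,b_3\ge c$, and both values of $h$ are $1$.

The two models are therefore equivalent. The problems with $a_1<a_3<a_2$ form a nonempty open set. On it, the arguments of $h$ lie in the open unit square for both panels, so experts 3 and 4 are active in both models. ∎

## Appendix C. Proofs for Sections 4 and 5

### C.1. Proof of Theorem 4.1

Condition (G1) clearly holds almost everywhere. For (G2), fix $E_0$. Since $d\ge2n$, there are distinct states $\omega_1,\dots,\omega_{n-1}$ outside $E_0$. Put $E_k=E_0\cup\{\omega_k\}$, and consider $\det[1/\mu_i(E_k)]$ with $1\le i\le n$ and $0\le k<n$. Whether it vanishes is unaffected by rescaling the priors. For unnormalized priors, the matrix $[\mu_i(E_k)]$ ranges over a nonempty open set. The determinant is thus a nonzero rational function, and (G2) holds almost everywhere.

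**Step 1: Extracting a linear pool.** For a continuous function $F$ on a Euclidean space, let
$$
\mathcal P(F)=\{w:F(v+tw)\ge F(v)\text{ for all }v\text{ and all }t\ge0\}.
$$
This is a closed convex cone. If $F$ is nondecreasing and $F(c\mathbf 1)=c$ for all $c$, the cone contains the nonnegative orthant and does not contain $-\mathbf 1$. By separation, there is then a unique nonempty compact convex set $\Lambda(F)$ of probability vectors with
$$
\mathcal P(F)=\{w:p\cdot w\ge0\text{ for all }p\in\Lambda(F)\}.
$$
This is the set of relevant priors mentioned in Section 1.1.

Let $\lambda$ be the centroid of $\Lambda(I)$, taken within its affine hull. Every $\lambda_i$ is positive. Otherwise the $i$th coordinate would vanish throughout $\Lambda(I)$, so $\pm\mathbf 1_i\in\mathcal P(I)$ and $I$ would not depend on $a_i$.

Let $|E|\ge n$. By (G1), the map $v\mapsto(\mu_i^E\cdot v)_i$ is onto $\mathbb R^n$. Thus $\mathcal P(U_E)$ is the preimage of $\mathcal P(I)$ under this map. It follows that $\Lambda(U_E)$ is the image of $\Lambda(I)$ under the injective linear map $\lambda'\mapsto\sum_i\lambda_i'\mu_i^E$. In particular,
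$$
\operatorname{centroid}\Lambda(U_E)=\sum_i\lambda_i\mu_i^E.\tag{7}
$$

**Step 2: Identifying the span.** Suppose $\nu_j\cdot w=0$ for all $j$, where $w$ is supported on an event $E_0$ with $n+1$ states. For every $E\supseteq E_0$, the rival model shows that $\pm w\in\mathcal P(U_E)$. By (7),
$$
\sum_i\frac{\lambda_i\,(\mu_i\cdot w)}{\mu_i(E)}=0.
$$
Condition (G2) and $\lambda_i>0$ give $\mu_i\cdot w=0$ for all $i$.

The kernel of a matrix with at most $n$ rows is spanned by vectors with at most $n+1$ nonzero entries. Hence $\ker\boldsymbol\nu\subseteq\ker\boldsymbol\mu$. Since $\boldsymbol\mu$ has rank $n$, the rival has exactly $n$ experts, and $\boldsymbol\nu=M\boldsymbol\mu$ for an invertible matrix $M$. In particular, $\boldsymbol\nu$ satisfies (G1).

**Step 3: Identifying the priors.** Let $\kappa$ be the centroid of $\Lambda(J)$. Equation (7) holds for both models, so $\sum_i\lambda_i\mu_i^E=\sum_j\kappa_j\nu_j^E$ whenever $|E|\ge n$. The restrictions of the $\mu_i$ to $E$ are linearly independent. Comparing their coefficients, with $p=\boldsymbol\mu(E)=(\mu_i(E))_i$, gives
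$$
\frac{\lambda_i}{p_i}=\sum_j\frac{\kappa_jM_{ji}}{(Mp)_j}.
$$
Fix $i$. The homogeneous polynomial of degree $n$
$$
R(p)=\lambda_i\prod_j(Mp)_j-p_i\sum_j\kappa_jM_{ji}\prod_{k\ne j}(Mp)_k
$$
therefore vanishes at $\boldsymbol\mu(E)$ whenever $|E|\ge n$.

Let $\tilde R$ be the symmetric $n$-linear form with $\tilde R(p,\dots,p)=R(p)$, and let $c_\omega$ be the columns of $\boldsymbol\mu$. For any set $T$ of $n$ states, taking an $n$th finite difference gives
$$
n!\,\tilde R\big((c_\omega)_{\omega\in T}\big)=\sum_{T'\subseteq T}(-1)^{n-|T'|}R\big(\boldsymbol\mu((\Omega\setminus T)\cup T')\big)=0,
$$
because $|\Omega\setminus T|\ge n$. So $\tilde R$ vanishes on any $n$ distinct columns.

After at most $n-1$ columns are removed, the rest still span $\mathbb R^n$, by (G1) and $d\ge2n$. We can therefore replace the arguments of $\tilde R$ by arbitrary vectors, one at a time, and conclude that $\tilde R=0$.

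Hence $R=0$. Since $\lambda_i>0$, the variable $p_i$ divides $\prod_j(Mp)_j$. Some row of $M$ is thus a multiple of $\mathbf 1_i$, so $\nu_j=\mu_i$ for some $j$. This holds for every $i$, and the panels coincide up to order. After relabeling, $J=I$ because $v\mapsto(\mu_i\cdot v)_i$ is onto $\mathbb R^n$. ∎

### C.2. Proof of Proposition 5.1

For finitely many distinct priors $p$, the functions $e_p$ and the constant $1$ are linearly independent on every nonempty open subset of $Z$. To see this, clear denominators in a linear relation and evaluate the resulting polynomial identity at an $x$ where exactly one $p(x)$ vanishes. The coefficient of that $e_p$ must be zero.

Consequently, the problems whose evaluation profiles lie in a given affine hyperplane form a null set. At almost every problem, each rule is therefore affine near its evaluation profile. An active expert $i$ of $(I,\boldsymbol\mu)$ is pivotal at one such problem. Near it,
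$$
c+\sum_j\lambda_je_{\mu_j}=c'+\sum_j\kappa_je_{\nu_j}
$$
for constants with $\lambda_i\ne0$. Linear independence forces $\mu_i$ to be one of the $\nu_j$. The same argument applies with the models exchanged. ∎
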